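# Finite Memory Does Not Always Achieve the Feedback Capacity of the $(d,\infty)$-RLL Input-Constrained Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary erasure channel (BEC) with noiseless feedback and erasure probability $\epsilon$, under the $(d,\infty)$-runlength limited (RLL) input constraint with $d\ge3$. For each such $d$ we determine the feedback capacity on an open interval of erasure probabilities, and for $d=3$ also on $0<\epsilon\le1/20$. On these ranges we prove that no finite-state input process attains it, even if the state is hidden from the decoder. This answers in the negative a question of Rameshwar and Kashyap, who asked whether finite memory always suffices for input-constrained memoryless channels. We also prove that for every $d\ge3$ and all sufficiently small $\epsilon>0$, no finite $Q$-graph gives a tight upper or lower bound. In particular, the $(d+1)$-parameter capacity formula stated for this channel in 2022 does not hold in general. We show that it holds exactly when one explicit inequality is satisfied, which for large $d$ requires $1-\epsilon\le(1+o(1))/(d^2\ln d)$.

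## I. Introduction

The feedback capacity of a channel with memory is a limit of optimization problems of growing dimension. Even so, the classical solved cases have a finite description. For the trapdoor channel [7], and for the BEC under the $(1,\infty)$- and $(0,k)$-RLL constraints [3], [4], the past outputs matter only through a node of a finite labelled graph, called a $Q$-graph. Sabag, Permuter and Pfister [5] derived single-letter upper and lower bounds from any such graph. They asked whether a finite graph always makes the upper bound tight (see also [6]). It is known that no finite-letter formula covers all finite-state channels at once [9], but that result does not decide the question for a given channel.

For the $(d,\infty)$-RLL input-constrained BEC, Rameshwar and Kashyap [1] obtained $Q$-graph bounds and proposed finding the structure of the optimal $Q$-graph. In [2] they stated a capacity formula for all $d$ and $\epsilon$, based on a graph with $2d+1$ nodes that extends one used in [4] for $d=2$. They closed by asking whether inputs of finite memory achieve the feedback capacity of every input-constrained discrete memoryless channel.

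We show that the answer is no, and that this very channel is a counterexample for every $d\ge3$ and suitable $\epsilon$. The upper bound of [2] is correct. The coding scheme of [2], however, restarts after each received $0$, although messages that sent an erased $1$ shortly before are still barred from sending another $1$. We find exactly when this can be repaired.

When it cannot, the encoder must lower its probability of a $1$ after certain output patterns. In the ranges that we treat, this correction changes the one needed at the next occurrence of the pattern, and the successive corrections never repeat. Just below a threshold $\epsilon_d$, and for $d=3$ at $\epsilon\le1/20$, we identify the resulting infinite $Q$-graph and the capacity.

Our proofs use the dynamic programming formulation of [7] and a converse based on a test distribution, as in [8]. To exclude hidden states, we show that a finite-state input would make a certain analytic function rational. We then exhibit a zero of non-integer order of that function.

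## II. Notation and Preliminaries

### A. Notation

Throughout, $d\ge3$, $0<\epsilon<1$ and $\bar\epsilon=1-\epsilon$. Logarithms are natural, $h$ is the binary entropy function, and $[a:b]=\{a,\dots,b\}$. The unit vectors indexed by $[0:d]$ are $\mathbf e_0,\dots,\mathbf e_d$. For $\rho>0$, put
$$g_\rho(p)=\bar\epsilon h(p)-\rho(1+d\bar\epsilon p),\qquad \theta_\rho(p)=\ln\frac{1-p}{p}-d\rho,\qquad \tau(\rho)=\frac1{1+e^{d\rho}}.$$
Then $g_\rho'=\bar\epsilon\theta_\rho$, and the decreasing function $\theta_\rho$ vanishes at $\tau(\rho)$.

Let $\lambda>1$ solve $\lambda^d(\lambda-1)=1$. The noiseless capacity is $\ln\lambda=\max_p h(p)/(1+dp)$. Since $d\ge3$, we have $1+1/d<\lambda<\sqrt2$. We write $r=1/\lambda$ and
$$\tau_*=\tau(\ln\lambda)=1-r=r^{d+1}>\tfrac1{d+1}.$$

### B. Problem Definition

The output $Y_t$ equals the input $X_t\in\{0,1\}$ with probability $\bar\epsilon$, and equals $?$ otherwise. The encoder sees the past outputs, and every input $1$ must be followed by $d$ zeros. The state $S\in[0:d]$ is the number of zeros still owed, so a $1$ is allowed only in state $0$. This reverses the numbering of [1].

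The *belief* $\pi$ is the law of the state given the past outputs. Let $p\in[0,\pi_0]$ be the conditional probability that the next input is $1$. After the outputs $?$, $0$ and $1$, the belief becomes, respectively,
$$(\pi_0-p+\pi_1,\pi_2,\dots,\pi_d,p),\qquad \frac{(\pi_0-p+\pi_1,\pi_2,\dots,\pi_d,0)}{1-p},\qquad \mathbf e_d. \tag{1}$$
Write $p_t$ for the value of $p$ at time $t$. The directed information of an input process is $\sum_{t\le n}\bar\epsilon\,\mathbb Eh(p_t)$, and its *rate* is the upper limit of this sum divided by $n$. The feedback capacity is [7], [3]
$$C(\epsilon)=\lim_{n\to\infty}\frac1n\max\sum_{t\le n}\bar\epsilon\,\mathbb Eh(p_t). \tag{2}$$

### C. $Q$-graphs and Finite-State Inputs

A *$Q$-graph* is an irreducible directed graph with a transition $q\mapsto qy$ for each output $y$ that can occur at the node $q$. The node reached from $q$ along a word $w$ is written $qw$.

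**Definition II.1.** A *finite-state input* has a state $Z_t$ in a finite set, where $Z_t$ determines $S_t$. It is specified by an initial law and by time-invariant kernels $P(x_t|z_{t-1})$ and $P(z_t|z_{t-1},x_t,y_t)$ that respect the constraint. A *$Q$-graph input* is the special case $Z=(S,Q)$, where $Q$ is the node of a finite $Q$-graph with known initial node.

The decoder need not be able to track $Z_t$. Thus the definition includes every input that depends on a bounded number of past inputs and outputs.

### D. Bounds on Feedback Capacity

As in [5], the pairs $(s,q)$ are restricted to a closed aperiodic communicating class.

**Theorem II.1** ([5, Theorems 2 and 3]). *For a finite $Q$-graph $\mathscr G$, we have $C\le U(\mathscr G):=\sup I(X;Y|Q)$. The supremum is over inputs $P(x|s,q)$ with a unique stationary law, under which the mutual information is evaluated. Also, $C\ge I(X;Y|Q)$ for every aperiodic BCJR-invariant input.*

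An input is BCJR-invariant if (1) carries the stationary law of $S$ given $Q=q$ to that of $S$ given $Q=qy$. Started from one of these laws, it is a $Q$-graph input of rate $I(X;Y|Q)$.

The graph $\mathscr G_1$ of [2] has nodes $0,\dots,d$ and $d$ waiting nodes. From node $i$, an erasure leads to $i+1\bmod(d+1)$ and a $0$ leads to node $0$. A $1$ leads to node $0$ through the waiting nodes. For any stationary law, the numbers $\delta_i=P(X=1|Q=i)$ sum to at most $1$, since $d+1$ consecutive inputs contain at most one $1$. Moreover, $I(X;Y|Q)$ equals
$$R_1(\delta)=\frac{\sum_{i=0}^d\epsilon^i\,\bar\epsilon h(\delta_i)}{\sum_{i=0}^d\epsilon^i(1+d\bar\epsilon\delta_i)}.$$
Hence [2, Lemma IV.3]
$$C(\epsilon)\le U(\mathscr G_1)\le C_1(\epsilon):=\max\Big\{R_1(\delta):\ \delta_i\ge0,\ \sum_i\delta_i\le1\Big\}. \tag{3}$$

A maximizer $\delta^*$ also maximizes the strictly concave function $\sum_i\epsilon^ig_{C_1}(\delta_i)$, so it is unique. Since $C_1\le\ln\lambda$, we have $\tau(C_1)>1/(d+1)$, and the sum constraint has a positive multiplier. Therefore
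$$\sum_i\delta_i^*=1,\qquad \theta_{C_1}(\delta_i^*)=\epsilon^{d-i}\theta_{C_1}(\delta_d^*)>0,\qquad \delta_0^*>\dots>\delta_d^*>0. \tag{4}$$

## III. Main Results

Define
$$\Gamma(\epsilon)=\delta_d^*-(1-\delta_{d-1}^*)\delta_0^*,\qquad \epsilon_d=\sup\{\epsilon:\Gamma(\epsilon)<0\}.$$
Proposition III.1 below shows that $0<\epsilon_d<1$.

Put $N=1-\epsilon^{d+1}$ and $\gamma=\bar\epsilon\epsilon^{d-1}/N<1$. For a sequence $\boldsymbol\delta=(\delta_n)_{n\ge0}$ of probability vectors on $[0:d]$, let
$$R_\infty(\boldsymbol\delta)=\frac{\sum_n\omega_n\sum_i\epsilon^i\,\bar\epsilon h(\delta_{n,i})}{\sum_n\omega_n\sum_i\epsilon^i(1+d\bar\epsilon\delta_{n,i})},\qquad \omega_n=\gamma^n\prod_{k<n}(1-\delta_{k,d-1}).$$
Let $C_\infty(\epsilon)$ be the maximum of $R_\infty$ subject to
$$(1-\delta_{n,d-1})\,\delta_{n+1,0}\le\delta_{n,d}\qquad(n\ge0). \tag{5}$$

**Theorem III.1.** *For every $d\ge3$ there is an $\epsilon_d'<\epsilon_d$ with the following property. Suppose that $\epsilon\in(\epsilon'_d,\epsilon_d)$, or that $d=3$ and $0<\epsilon\le1/20$. Then:*

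1. *$C(\epsilon)=C_\infty(\epsilon)<C_1(\epsilon)$;*
2. *$U(\mathscr G)>C(\epsilon)$ for every finite $Q$-graph $\mathscr G$;*
3. *every finite-state input has rate strictly less than $C(\epsilon)$.*

The failure of finite $Q$-graphs at low noise is not special to $d=3$.

**Theorem III.2.** *For every $d\ge3$ there is an $\epsilon_d''>0$ such that the following holds for $0<\epsilon<\epsilon''_d$. Every finite $Q$-graph has $U(\mathscr G)>C(\epsilon)$, and every $Q$-graph input has rate strictly less than $C(\epsilon)$. In particular, no BCJR-invariant input gives a tight lower bound.*

The last result determines when the formula of [2] is the capacity.

**Proposition III.1.** *For $d\ge3$, we have $C(\epsilon)=C_1(\epsilon)$ if and only if $\Gamma(\epsilon)\ge0$. Furthermore, $0<\epsilon_d<1$, and $\Gamma<0$ on an open interval with right endpoint $\epsilon_d$. As $d\to\infty$,*
$$1-\epsilon_d\sim\frac1{d^2\ln d},$$
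*and $C(\epsilon)=C_1(\epsilon)$ implies $1-\epsilon\le(1+o(1))/(d^2\ln d)$.*

*Remark.* A graph with $2d+1$ nodes thus gives a tight upper bound for all $\epsilon\ge\epsilon_d$, while no finite graph does so immediately below $\epsilon_d$. Numerically, $\epsilon_3\approx0.87$. This value is not used in the proofs.

## IV. The Optimal Output Process

Functions of beliefs are extended to nonnegative vectors by homogeneity of degree one. The following lemma is proved in Appendix A.

**Lemma IV.1.** *There is a continuous concave function $V$ of the belief, with $-d\le V\le V(\mathbf e_0)=0$, such that $V(\pi)-H(\pi)$ is convex and $V(\pi)=\max_{0\le p\le\pi_0}B(\pi,p)$, where*
$$B(\pi,p)=g_C(p)+\epsilon V(\pi_0-p+\pi_1,\pi_2,\dots,\pi_d,p)+\bar\epsilon V(\pi_0-p+\pi_1,\pi_2,\dots,\pi_d,0).$$
*The maximizer $p^*(\pi)$ is unique, continuous, and at most $\tau(C)$.*

Since $V(\mathbf e_d)=-dC$, the quantity $B(\pi,p)$ is $\bar\epsilon h(p)-C$ plus the expected value of $V$ at the next belief. Call $V(\pi)-B(\pi,p)\ge0$ the *loss* of a step. Telescoping gives, for any input process,
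$$\sum_{t\le n}\bar\epsilon\,\mathbb Eh(p_t)=nC-\mathbb E[\text{total loss up to time }n]+O(1). \tag{6}$$

Run the policy $p^*$ from $\mathbf e_0$, and let $P^*$ be the law of the outputs. Every word $w\in\{0,?\}^*$ has positive probability. Let $\pi(w)$ be the belief after $w$, and put $p(w)=p^*(\pi(w))$.

**Lemma IV.2.**

*(a) If $U(\mathscr G)=C$, there is a stationary law with $I(X;Y|Q)=C$ and a node $q_0$ such that $p(w)=P(X=1|Q=q_0w)$ for all $w$. The node $q_0$ is reached $d$ steps after an output $1$. In particular, $p(w)$ takes finitely many values.*

*(b) If a finite-state input has rate $C$, then for all output words $z,w$ the sequence $n\mapsto P^*(z^nw)$ satisfies a linear recurrence with constant coefficients.*

*(c) If a $Q$-graph input has rate $C$, then $p(w)/\pi_0(w)$ takes finitely many values on the words with $\pi_0(w)>0$.*

*Proof.* (a) Under $p^*$, the pair (belief, node) is a Feller chain on a compact set, so it has an invariant law. This induces a stationary law of $(S,Q,X)$. Its mutual information is at most $U(\mathscr G)$: mix it with the stationary law of a fully supported input, and let the weight of the latter tend to zero.

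By (6), $\bar\epsilon\,\mathbb Eh(p^*)=C$. Jensen's inequality now gives
$$C=U(\mathscr G)\ge\bar\epsilon\,\mathbb Eh(\mathbb E[p^*|Q])\ge\bar\epsilon\,\mathbb Eh(p^*)=C.$$
Hence $p^*=\mathbb E[p^*|Q]$ almost surely. Since $C>0$, the output $1$ has positive probability, and $d$ steps later the belief is $\mathbf e_0$. So the invariant law has an atom $(\mathbf e_0,q_0)$. Each pair $(\pi(w),q_0w)$ is then also an atom, which proves (a).

(b), (c) Let $\Sigma$ be the closure of the set of posteriors of $Z$, given the outputs, that occur with belief $\mathbf e_0$. Let $L_m(\sigma)$ be the expected loss in $m$ steps when $Z_0\sim\sigma$. It is continuous in $\sigma$ and nondecreasing in $m$.

Along a subsequence of times $n$, the total expected loss is $o(n)$ by (6). Along it, the average of $\mathbb Ep_t$ stays away from zero, because $h$ is concave and $C>0$. The belief is therefore $\mathbf e_0$ for a positive expected fraction of the time. It follows that $\min_\Sigma L_m=0$ for every $m$.

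By compactness, some $\sigma\in\Sigma$ has $L_m(\sigma)=0$ for all $m$. Started from $\sigma$, the input follows $p^*$ exactly. Thus $P^*(y_1\cdots y_n)=\sigma M_{y_1}\cdots M_{y_n}\mathbf 1$ for fixed matrices $M_y$, and the Cayley–Hamilton theorem gives (b). For a $Q$-graph input, $\sigma$ is a point mass at some $(0,q)$. Then $p(w)/\pi_0(w)=P(X=1|S=0,Q=qw)$, which gives (c). ∎

## V. Construction of $Q$-graph and Input Distribution

### A. An Infinite $Q$-graph

The graph $\mathscr G_\infty$ has nodes $(n,i)$, for $n\ge0$ and $i\in[0:d]$, together with $d$ waiting nodes. Second indices are read modulo $d+1$. From $(n,i)$:

- an erasure leads to $(n,i+1)$;
- a $0$ leads to $(n',0)$, where $n'=n+1$ if $i=d-1$, and $n'=0$ otherwise;
- a $1$ leads through the waiting nodes to $(0,0)$.

Given positive probability vectors $\delta_n$, consider the policy that uses $p=\delta_{n,i}$ at $(n,i)$ and $p=0$ at waiting nodes. It starts at $(0,0)$ with belief $\mathbf e_0$.

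**Lemma V.1.** *Suppose that for all $n$, all $i$ and all $k\in[0:d-2]$,*
$$(1-\delta_{n,i})\sum_{j=0}^k\delta_{n',j}\le\sum_{j=0}^k\delta_{n,i+1+j}. \tag{7}$$
*Then the policy respects the constraint and has rate $R_\infty(\boldsymbol\delta)$.*

*Proof.* We claim that at node $(n,i)$ the belief satisfies $\sum_{j\le k}\pi_j\ge\sum_{j\le k}\delta_{n,i+j}$ for all $k\in[0:d]$. This holds for $\mathbf e_0$, and (1) shows that an erasure preserves it. A $0$ preserves it by (1) and (7), since the new partial sums with $k\ge d-1$ equal $1$. The case $k=0$ gives $p\le\pi_0$, as required.

The node process renews whenever $(0,0)$ is entered by a $0$ or from a waiting node. Between renewals it visits $(n,i)$ on average $\omega_n\epsilon^i/N$ times. Each visit earns $\bar\epsilon h(\delta_{n,i})$ and takes $1+d\bar\epsilon\delta_{n,i}$ channel uses on average. The renewal–reward theorem gives the rate. ∎

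### B. Choice of the Parameters

In the rest of this section, in Section VI and in Appendix B, let $\rho=C_\infty$, $g=g_\rho$ and $\theta=\theta_\rho$.

Let $G_0(f)$ be the maximum of $N^{-1}\sum_n\omega_n\sum_i\epsilon^ig(\delta_{n,i})$ subject to (5) and $\delta_{0,0}=f$. Let $G(F)=\max_{f\le F}G_0(f)$. Then $G(1)=0$, and
$$G_0(f)=\max_{\delta:\,\delta_0=f}\Big\{\frac1N\sum_i\epsilon^ig(\delta_i)+\gamma(1-\delta_{d-1})\,G\Big(\frac{\delta_d}{1-\delta_{d-1}}\Big)\Big\}, \tag{8}$$
where $\delta$ ranges over probability vectors.

This recursion is a $\gamma$-contraction that preserves continuity and concavity. Hence $G$ and $G_0-g/N$ are continuous and concave. The maximizer $\delta(f)$ is unique and is continuous in $(f,\epsilon)$. For $0<f<1$ its entries are positive, because $h'(0^+)=\infty$.

Trading $\delta_0$ against $\delta_1$ in (8) gives a smooth function that touches $G_0$ from below at $f$. So $G_0$ is continuously differentiable on $(0,1)$, by the argument of [11]. It has a unique maximizer $f_0\in(0,1)$. Thus $G(F)=G_0(\min\{F,f_0\})$ is also continuously differentiable on $(0,1)$.

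Write $c=\delta_{d-1}$, and let $\Psi(f)$ be the value of $\delta_d/(1-c)$ at $\delta(f)$. Put $F=\Psi(f)$, $\alpha=G'(F)$, $W=G(F)$ and $\beta=W-F\alpha$. The first-order conditions for (8) say that, for some $\zeta$,
$$\begin{gathered}\theta(\delta_i)=\epsilon^{d-1-i}\zeta\quad(1\le i\le d-2),\\ \theta(c)=\zeta+\beta,\qquad \epsilon\theta(\delta_d)=\zeta-\alpha,\qquad \delta_d=(1-c)F.\end{gathered} \tag{9}$$

We now read these equations backwards. Take any $\xi=(F,\alpha,W)\in(0,1)\times\mathbb R^2$, and set $\beta=W-F\alpha$. The first three equations make $\delta_d/(1-c)$ a function of $\zeta$ that falls from $\infty$ to $0$ with negative derivative. So (9) has a unique solution $(\zeta,\delta_1,\dots,\delta_d)$, and it is analytic in $\xi$. Put $\delta_0=1-\sum_{i\ge1}\delta_i$. When $\delta_0>0$, define $T(\xi)=(\delta_0,\tilde\alpha,\tilde W)$ by
$$\tilde\alpha=\frac{\bar\epsilon}N\big(\theta(\delta_0)-\epsilon^{d-1}\zeta\big),\qquad \tilde W=\frac1N\sum_i\epsilon^ig(\delta_i)+\gamma(1-c)W. \tag{10}$$
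For $F=\Psi(f)$, the map $T$ sends $(F,G'(F),G(F))$ to $(f,G_0'(f),G_0(f))$.

In the next lemma, dots denote the components of a tangent vector and of its image.

**Lemma V.2.**

*(a) We have $\dot{\tilde W}-\tilde\alpha\dot\delta_0=\gamma(1-c)(\dot W-\alpha\dot F)$.*

*(b) On the plane $\dot W=\alpha\dot F$, in the coordinates $(-\dot F,\dot\alpha)$, the derivative of $T$ is minus a matrix with positive entries and determinant $\gamma(1-c)$. On this plane, $\dot F\dot\alpha<0$ implies $\dot\delta_0\ne0$, even where $\delta_0\le0$.*

*(c) On the same plane, suppose that $\dot F<0$, that $\dot\alpha\ge\bar\epsilon|\dot F|/(F(1-F))$, and that $c,F<1/3$. Then $\dot\delta_0>|\dot F|$.*

*Proof.* By (9) and (10), $\epsilon^ig'(\delta_i)/N-\gamma\zeta$ equals $\tilde\alpha$, $\gamma\beta$ and $-\gamma\alpha$ for $i=0$, $d-1$ and $d$, respectively. It is zero for the other $i$. Differentiate $\tilde W$, and use $\sum_i\dot\delta_i=0$ and $\dot\delta_d=(1-c)\dot F-F\dot c$. This gives (a).

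On the plane we have $\dot\beta=-F\dot\alpha$. Put $\vartheta=\theta(c)$, $D=1-\delta_d+\epsilon c$ and $A=\sum_{i=1}^{d-2}\epsilon^{d-1-i}\delta_i(1-\delta_i)$. Differentiating (9), (10) and $\delta_0=(1-c)(1-F)-\sum_{i=1}^{d-2}\delta_i$ yields
$$\begin{aligned}
D\dot\vartheta&=(1-\delta_d)(1-F)\dot\alpha-\epsilon\dot F/F, &\dot\zeta&=\dot\vartheta+F\dot\alpha,\\
\dot\delta_0&=A\dot\zeta+(1-c)\big[(1-F)c\,\dot\vartheta-\dot F\big], &\dot{\tilde\alpha}&=-\frac{\bar\epsilon\,\dot\delta_0}{N\delta_0(1-\delta_0)}-\gamma\dot\zeta.
\end{aligned} \tag{11}$$
The sign assertions in (b) follow. The determinant is
$$\gamma(1-c)\Big[\frac{(1-F)\epsilon c+(1-F)(1-\delta_d)}{D}+F\Big]=\gamma(1-c).$$

Under the assumptions of (c), $D\dot\vartheta\ge(1-\bar\epsilon\delta_d)|\dot F|/F$. Also, $(1+c)(1-\bar\epsilon\delta_d)-D=\bar\epsilon c(1-\delta_d)+\epsilon\delta_d\ge0$. Hence $\dot\vartheta\ge|\dot F|/(F(1+c))$. Since $(1-F)/F>2$ and $c<1/3$,
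$$\dot\delta_0>(1-c)\Big(1+\frac{2c}{1+c}\Big)|\dot F|>|\dot F|.\qquad∎$$

Put $f_{n+1}=\Psi(f_n)$ and $\delta_n=\delta(f_n)$. Appendix B verifies the following two conditions for the values of $\epsilon$ in Theorem III.1.

- **(H1)** $f_1<f_0$, and all entries of $\delta(f)$ are less than $1/3$ for $f\in I:=[f_1,f_0]$.
- **(H2)** The sequence $(\delta_n)$ satisfies (7), and $\bar\epsilon\theta(\delta_{n,d})\ge\epsilon G'(f_n)$ for all $n$.

**Lemma V.3.** *Under (H1), the numbers $f_n$ lie in $I$, are distinct, and converge. The sequence $(\delta_n)$ attains $C_\infty$.*

*Proof.* Let $\Lambda(F)$ be the value of $\delta_0$ obtained from (9) at $\xi=(F,G'(F),G(F))$. Then $\Lambda$ is continuous and $\Lambda(\Psi(f))=f$.

We first show that $\Lambda$ is strictly decreasing. As $F$ increases, concavity makes $\beta$ nondecreasing and $\alpha+\beta$ nonincreasing. If $c$ did not increase, then $\epsilon\theta(\delta_d)=\theta(c)-(\alpha+\beta)$ would keep $\delta_d$ from increasing, contrary to $\delta_d=(1-c)F$. So $c$ increases and $\zeta$ decreases. Then $\delta_1,\dots,\delta_{d-2}$ increase, and $\delta_0$ decreases. It follows that $\Psi$ is continuous and strictly decreasing too.

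For almost every $F\in I\cap\Psi(I)$, the derivative $G''(F)$ exists, and $-G''(F)\ge\bar\epsilon/(F(1-F))$ because $G_0-g/N$ is concave. Lemma V.2(c) then gives $\Lambda'(F)<-1$. Since $\Lambda$ is monotone, it strictly increases distances on $I\cap\Psi(I)$.

Suppose that $\Psi(f_1)\ge f_0$. Then $\Lambda$ maps $I$ into $I$ while strictly increasing distances, which is impossible. So $\Psi$ maps $I$ into $[f_1,f_0)$ and strictly decreases distances. Its orbits therefore converge to a fixed point. The $f_n$ are distinct because $\Psi$ is injective and $f_0\notin\Psi(I)$.

Finally, $G=G_0$ on $I$. Iterating (8) shows that $(\delta_n)$ has objective value $G_0(f_0)=0$, which means $R_\infty=\rho$. ∎

## VI. Proof of Theorem III.1

### A. The Capacity

Lemmas V.1 and V.3 give $C\ge\rho$. The inequality $\rho<C_1$ is shown in Appendix B. It remains to prove $C\le\rho$.

Let $\alpha_n=G'(f_n)\ge0$ and $\beta_n=G(f_n)-f_n\alpha_n$, so that $\alpha_0=\beta_0=0$. Let $\zeta_n$ be the multiplier belonging to $\delta_n$. On the nodes $q=(n,i)$, put $p_q=\delta_{n,i}$ and
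$$\mu(n,0)=\alpha_n,\qquad \mu(n,d)=\bar\epsilon\theta(\delta_{n,d})-\epsilon\alpha_n,\qquad \mu(n,i)=0\ \text{ otherwise}.$$
By (H2), $\mu\ge0$. For a function $\phi$ on these nodes, write $\mathsf P\phi(q)=\epsilon\phi(q?)+\bar\epsilon\phi(q0)$.

Set $v(n,0)=\alpha_n+\beta_n$. Define $v(n,i)$ for $i=d,d-1,\dots,1$, in that order, by
$$v(q)-\mu(q)+\rho=-\bar\epsilon\ln(1-p_q)+\mathsf Pv(q). \tag{12}$$
We check that (12) also holds for $i=0$. Substituting $g(p)=\bar\epsilon p\theta(p)-\bar\epsilon\ln(1-p)-\rho$ and (9) into (10) gives
$$N\beta_n=-\sum_i\epsilon^i\big[\rho+\bar\epsilon\ln(1-\delta_{n,i})\big]+\bar\epsilon\epsilon^{d-1}(\zeta_n+\beta_{n+1}).$$
Also, $\sum_i\epsilon^i\mu(n,i)=N\alpha_n+\bar\epsilon\epsilon^{d-1}(\zeta_n-\alpha_{n+1})$. Together these give
$$Nv(n,0)=\sum_i\epsilon^i\big[\mu(n,i)-\rho-\bar\epsilon\ln(1-\delta_{n,i})\big]+\bar\epsilon\epsilon^{d-1}v(n+1,0).$$
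This is (12) at $i=0$, with the equations for $i=1,\dots,d$ substituted into it.

We next claim that
$$\bar\epsilon\big[\theta(p_q)-v(q0)\big]=\mu(q)+\epsilon\sum_{j=0}^{d-1}\mathsf P^j\mu(q?). \tag{13}$$
The last sum runs over paths of length at most $d$ that start with an erasure. From $(n,i)$, such a path can reach the support of $\mu$ only at $(n,d)$, $(n,0)$ or $(n+1,0)$. The right side of (13) therefore equals
$$\begin{cases}
N\alpha_n+\bar\epsilon\epsilon^{d}\theta(\delta_{n,d})+\bar\epsilon\epsilon^{d-1}\alpha_{n+1},& i=0,\\
\bar\epsilon\epsilon^{d-i}\theta(\delta_{n,d})+\bar\epsilon\epsilon^{d-1-i}\alpha_{n+1},&1\le i\le d-2,\\
\bar\epsilon\epsilon^{d-i}\theta(\delta_{n,d}),& i=d-1,\ d.
\end{cases}$$
In each case this agrees with the left side, by (9) and (10).

Define the bounded function $\psi(s,q)=v(q)-\sum_{j<s}\mathsf P^j\mu(q)$. At the waiting node with $k$ zeros owed, set $\psi=-k\rho$ and $p_q=0$. Let $\Delta(x,q)$ be the relative entropy between the output law for input $x$ and the output law for a Bernoulli$(p_q)$ input. Thus $\Delta(0,q)=-\bar\epsilon\ln(1-p_q)$ and $\Delta(1,q)=-\bar\epsilon\ln p_q$. For every allowed input $x$,
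$$\Delta(x,q)+\mathbb E[\psi(S^+,Q^+)\mid s,q,x]\le\rho+\psi(s,q), \tag{14}$$
where $(S^+,Q^+)$ is the next pair. Indeed:

- for $x=0$ and $s\ge1$, (12) gives equality;
- for $x=0$ and $s=0$, (12) gives slack $\mu(q)\ge0$;
- for $x=1$, (12) and (13) give equality;
- at waiting nodes, equality is immediate.

For any input process, $I(X_t;Y_t|Y^{t-1})\le\mathbb E\Delta(X_t,Q_{t-1})$. Summing (14) over $t$ and using (2) gives $C\le\rho$. This proves part 1.

The policy of Section V-A now has rate $C$, and it restarts from $\mathbf e_0$ a positive fraction of the time. By (6), it has zero loss after every word, so it coincides with $p^*$. For $z=?^{d-1}0$ we obtain
$$p(z^n?^i)=\delta_{n,i}. \tag{15}$$
The values $p(z^n)=f_n$ are distinct, so Lemma IV.2(a) proves part 2.

### B. No Finite-State Input Is Optimal

*Step 1: an analytic curve.* The points $\xi_n=(f_n,\alpha_n,G(f_n))$ satisfy $\xi_n=T(\xi_{n+1})$. They converge to a fixed point $\xi_*$ of $T$, at which $c,F<1/3$.

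By Lemma V.2(a), (b) and the Perron–Frobenius theorem, the eigenvalues of $DT(\xi_*)$ are $1/\kappa$, $\gamma(1-c)\kappa$ and $\gamma(1-c)$, where $-1/\kappa$ is the Perron root. The Perron eigenvector has $\dot F\dot\alpha<0$. It is proportional to its own image, so the last equation of (11) shows that it meets the hypothesis of Lemma V.2(c). Hence $-1<\kappa<0$, and $1/\kappa$ is the only eigenvalue outside the open unit disc.

We use Poincaré's parametrization of unstable manifolds (see [10]). Suppose an analytic local diffeomorphism $T$ has, at a fixed point $\xi_*$, one simple real eigenvalue $1/\kappa$ of modulus greater than $1$, and all others of modulus less than $1$. Then its local unstable manifold is an analytic curve $\xi(s)$, with $\xi(0)=\xi_*$ and $\xi'(0)$ an eigenvector for $1/\kappa$, such that
$$\xi(s)=T(\xi(\kappa s)). \tag{16}$$
Every backward orbit converging to $\xi_*$ eventually lies on this curve.

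Our orbit is not constant, so after rescaling $s$ we have $\xi_n=\xi(\kappa^n)$ for large $n$. Write $\xi(s)=(F(s),\alpha(s),W(s))$, and let $\hat\delta(s)$ be the vector obtained from (9) at $\xi(\kappa s)$. Then $\hat\delta_0=F$, and $\delta_n=\hat\delta(\kappa^n)$ for large $n$.

*Step 2: rationality.* Suppose that a finite-state input has rate $C$. By (15), for large $n$,
$$P^*(z^n)=\eta^nM(\kappa^n),\qquad P^*(z^n?^i1)=\bar\epsilon\epsilon^i\eta^nM(\kappa^n)\hat\delta_i(\kappa^n).$$
Here $\eta=\bar\epsilon\epsilon^{d-1}(1-\hat\delta_{d-1}(0))$, and $M(s)$ is a positive constant times
$$\prod_{k\ge0}\frac{1-\hat\delta_{d-1}(0)}{1-\hat\delta_{d-1}(\kappa^ks)},$$
which is analytic near $0$.

Let $E(s)=\sum_kE_ks^k$ be $M$ or one of the functions $M\hat\delta_i$. By Lemma IV.2(b), for large $n_0$ the generating function
$$\sum_{n\ge0}E(\kappa^{n_0+n})u^n=\sum_{k\ge0}\frac{E_k\kappa^{kn_0}}{1-\kappa^ku}$$
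is rational. The right side is meromorphic in the plane, with a pole at $\kappa^{-k}$ whenever $E_k\neq0$. So $E$ is a polynomial. Hence every $\hat\delta_i$ is a rational function.

*Step 3: a simple zero of $F$.* Let $(-s_*,s_*)$ be the largest symmetric interval to which $\xi$ extends analytically with $0<F<1$ and (16). By Lemma V.2(a), $|W'-\alpha F'|$ at $s$ is at most $|\kappa|$ times its value at $\kappa s$. So it vanishes identically. The inequality $F'\alpha'<0$ holds near $0$, and (16) and Lemma V.2(b) carry it to the whole interval.

Thus $F$ is strictly monotone and bounded. No rational function has both properties on all of $\mathbb R$, so $s_*<\infty$.

The vector $\hat\delta(s)$ is analytic for $|s|<s_*/|\kappa|$. On this larger interval $\hat\delta_0<1$, and $\hat\delta_0'\neq0$ by Lemma V.2(b). If $\hat\delta_0$ were positive at both $\pm s_*$, then (16) would extend $\xi$ further. So $F$ has a simple zero at an endpoint $s_0\in\{\pm s_*\}$.

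*Step 4: a zero of non-integer order.* Let $s\to s_0$ from inside the interval. The point $\xi(\kappa s)$ has a limit in $(0,1)\times\mathbb R^2$, so (10) gives
$$\alpha(s)=\frac{\bar\epsilon}{N}\ln\frac1{F(s)}+O(1),\qquad W(s)-F(s)\alpha(s)=O(1).$$
Now solve (9) at $\xi(s)$. The solution is $\hat\delta(s/\kappa)$. Its entry $\delta_d=(1-c)F(s)$ tends to $0$. Hence $\theta(c)=\epsilon\theta(\delta_d)+\alpha+\beta\to\infty$, so $c\to0$ and $\theta(\delta_d)=\ln(1/F)+O(1)$. Consequently
$$\ln\frac1{\hat\delta_{d-1}(s/\kappa)}=K\ln\frac1{|s-s_0|}+O(1),\qquad K=\epsilon+\frac{1-\epsilon}{1-\epsilon^{d+1}}.$$
We have $1<K<2$, whereas a rational function vanishes only to integer order. This contradiction proves part 3. ∎

## VII. Proof of Theorem III.2

We follow the optimal policy along repetitions of the word $z=??0^{d-2}$, and compare it with its noiseless limit. The maxentropic Markov input has rate at least $\bar\epsilon\ln\lambda$. So $C\to\ln\lambda$ and $\tau(C)\to\tau_*$ as $\epsilon\to0$. Below, the *Lipschitz norm* of a function is its supremum norm plus its Lipschitz constant.

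*Step 1: unrolling along zeros.* Start from a belief $\pi$, and suppose that the outputs are $0$. Let $m_0=1$ and $m_{j+1}=m_j-u_j$, where $u_j/m_j$ is the value of $p$ after $j$ zeros. After $d$ zeros the belief is $\mathbf e_0$. By Lemma IV.1, the vector $u=(u_0,\dots,u_{d-1})$ generated by $p^*$ therefore maximizes
$$\Theta_\epsilon(u,\pi)=\sum_{j=0}^{d-1}\bar\epsilon^{\,j}\big[m_jg_C(u_j/m_j)+\epsilon V(\sigma_j)\big]$$
subject to $u\ge0$ and $\sum_{j\le k}u_j\le\sum_{j\le k}\pi_j$ for $k\in[0:d-1]$. Here
$$\sigma_j=\Big(\sum_{i\le j+1}\pi_i-\sum_{i\le j}u_i,\ \pi_{j+2},\dots,\pi_d,0,\dots,0,\ u_j\Big).$$
As $\epsilon\to0$, the objective converges uniformly to
$$\Theta_0(u)=-D_{\rm KL}\big((u_0,\dots,u_{d-1},m_d)\,\big\|\,(\tau_*,\tau_*r,\dots,\tau_*r^{d-1},r^d)\big).$$

We need the maximizer of $\Theta_0$ for two families of beliefs.

- (i) For $\pi=(1-f)\mathbf e_0+f\mathbf e_d$ with $0<f<r^d$, it is $u_j=\tau_*r^j$. All constraints are slack.
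- (ii) Let $\pi=(1-S)\mathbf e_0+f\mathbf e_{d-1}+b\mathbf e_d$, with $b>0$, $S=f+b\in(r^{d-1},1)$ and $f>\tau_*S$. Then $u_j=(1-S)\tau_*r^j/(1-r^{d-1})$ for $j\le d-2$, and $u_{d-1}=\tau_*S$. Only the constraint $k=d-2$ is active, and its multiplier is positive.

We claim that, on compact convex parameter sets within either family, the true maximizer has the same active constraints for small $\epsilon$ and converges in Lipschitz norm.

The function $V$ is bounded and concave, and $V-H$ is convex. So on a compact subset of the relative interior of any face, $V$ has a gradient along the face whose Lipschitz norm is bounded independently of $\epsilon$. Near the maximizers above, each $\sigma_j$ stays in such a subset. Hence $\nabla_u(\Theta_\epsilon-\Theta_0)\to0$ there, in Lipschitz norm jointly in $(u,\pi)$.

The true maximizers converge uniformly, because $\Theta_0$ is strictly concave. Thus slack constraints stay slack, and the multiplier in (ii) stays positive. The first-order conditions on the active face then form a smooth system with invertible Jacobian, plus a term whose Lipschitz norm tends to zero. Inverting the smooth part proves the claim.

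*Step 2: the noiseless return map.* Put $\chi=\tau_*r^{d-2}/(1-r^{d-1})\in(0,1)$ and
$$\Upsilon_0(f)=\frac{\chi(1-S)}{\chi(1-S)+S},\qquad S=f+\tau_*.$$
This is $u_{d-2}/m_{d-2}$ in family (ii) with $b=\tau_*$, and its derivative is negative.

Let $f_-=r^{d-1}-\tau_*=(\lambda^2-1)\tau_*$. Then $f_-<\tau_*$ and $\Upsilon_0(f_-)=\tau_*$. Substituting $\tau_*=1-1/\lambda$ and $r^{d-1}=\lambda^2\tau_*$ gives
$$\frac{\Upsilon_0(\tau_*)-f_-}{\tau_*}=\frac{(2-\lambda^2)(1+\lambda^2-\lambda^3)}{2+\lambda^2-\lambda^3}>0,$$
because $\lambda<\sqrt2$.

Choose $f_R>\tau_*$ so close to $\tau_*$ that $f_R<r^d$, $f_R+\tau_*<1$ and $\Upsilon_0(f_R)>f_-$. Then choose $f_L\in(f_-,\Upsilon_0(f_R))$, and put $J=[f_L,f_R]$. We have $\Upsilon_0(J)\subset(f_L,\tau_*)$. On $J$ we also have $S>r^{d-1}$, and hence $f/S>1-r^2=\tau_*(1+r)$. Therefore
$$(1-\Upsilon_0(f))\,f/S>r(1+r)\tau_*>\tau_*. \tag{17}$$
In particular, Step 1 applies for $f\in J$ and $b$ near $\tau_*$.

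*Step 3: the true return map.* For $f\in J$, let $b(f)=p^*((1-f)\mathbf e_0+f\mathbf e_d)$. An erasure takes this belief to the belief in (ii) with $b=b(f)$. After $d-2$ further zeros, the belief is
$$\big(F,\ (1-F)f/S,\ (1-F)b/S,\ 0,\dots,0\big),\qquad S=f+b,$$
for a number $F=:\Upsilon_\epsilon(f)$. There $p^*=F$, because the constraint $k=d-2$ is active. By Step 1, $b\to\tau_*$ and $\Upsilon_\epsilon\to\Upsilon_0$ in Lipschitz norm on $J$. So for small $\epsilon$ the map $\Upsilon_\epsilon$ is injective, and it sends $J$ into a fixed compact subset of $(f_L,\tau_*)$.

One more erasure gives a belief with $\pi_0=(1-F)f/S$, $\pi_0+\pi_1=1-F$ and $\pi_d=F$. By (17), $\pi_0>\tau(C)$ for small $\epsilon$. Both $B(\pi,p)$ and the update (1) depend on $\pi_0,\pi_1$ only through their sum, and $p^*\le\tau(C)$. So from this belief the policy proceeds exactly as it does from $(1-F)\mathbf e_0+F\mathbf e_d$.

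It follows that $\varphi_n=p(z^n)$ satisfies $\varphi_{n+1}=\Upsilon_\epsilon(\varphi_n)$. The initial value $\varphi_0=p^*(\mathbf e_0)$ tends to $\tau_*$, so it lies in $J\setminus\Upsilon_\epsilon(J)$ for small $\epsilon$. By injectivity, the $\varphi_n$ are distinct. Lemma IV.2(a) gives $U(\mathscr G)>C$.

Finally, for $w=z^{n+1}?$, the ratio $p(w)/\pi_0(w)$ is the value at $f=\varphi_n$ of
$$\frac{b(\Upsilon_\epsilon(f))\,(f+b(f))}{(1-\Upsilon_\epsilon(f))\,f}.$$
This function converges in Lipschitz norm to $\tau_*(1-\chi)+\tau_*(\chi+(1-\chi)\tau_*)/f$. It is therefore injective on $J$ for small $\epsilon$. The ratio thus takes infinitely many values, and Lemma IV.2(c) completes the proof. ∎

## VIII. Proof of Proposition III.1

Suppose that $\Gamma\ge0$, and take $\delta_n=\delta^*$ for all $n$. By (4), for $i\le d-1$,
$$(1-\delta_i^*)\delta_j^*\le(1-\delta^*_{d-1})\delta_0^*\le\delta_d^*\le\delta^*_{i+1+j}. \tag{18}$$
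For $i=d$ we have $(1-\delta_d^*)\delta_j^*<\delta_j^*$. So (7) holds term by term, and it is strict unless $(i,k)=(d-1,0)$. Lemma V.1 and (3) give $C=C_1$.

Conversely, suppose that $C=C_1$. Apply Lemma IV.2(a) to $\mathscr G_1$. By uniqueness of $\delta^*$, we get $p(?^i)=\delta_i^*$ and $p(?^{d-1}0)=\delta_0^*$. By (1), $\pi_0(?^{d-1}0)=\delta_d^*/(1-\delta_{d-1}^*)$. The requirement $p\le\pi_0$ is then exactly $\Gamma\ge0$.

By (4), the equation $\sum_i\epsilon^ig_{C_1}(\delta_i^*)=0$ and the implicit function theorem, $\Gamma$ is analytic on $(0,1)$. As $\epsilon\to1$, (4) makes $\delta^*$ tend to the uniform vector, so $\Gamma\to(d+1)^{-2}$. For small $\epsilon$, Theorem III.2 and (3) give $C<C_1$, so $\Gamma<0$. Thus $0<\epsilon_d<1$ and $\Gamma(\epsilon_d)=0$. The zeros of $\Gamma$ are isolated, so $\Gamma<0$ immediately to the left of $\epsilon_d$.

Now let $d\to\infty$ with $\Gamma(\epsilon)\ge0$. Then $\delta_0^*/\delta_d^*\le1/(1-\delta^*_{d-1})\le d/(d-1)$, so $\delta_i^*\sim1/d$ uniformly in $i$. By (4),
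$$(1-\epsilon^d)\,\theta_{C_1}(\delta_d^*)=\ln(\delta_0^*/\delta_d^*)+O(d^{-2})\le(1+o(1))/d, \tag{19}$$
with asymptotic equality when $\Gamma=0$. Also, $\theta_{C_1}(\delta_d^*)=\ln d-dC_1+o(1)$, and
$$dC_1\le\frac{d\bar\epsilon h(\delta_0^*)}{1+d\bar\epsilon\delta_d^*}=(1+o(1))\frac{\bar\epsilon}{1+\bar\epsilon}\ln d.$$
Hence $\theta_{C_1}(\delta_d^*)\ge(\frac12-o(1))\ln d$, and (19) gives $\bar\epsilon=o(1/d)$. The left side of (19) is then asymptotic to $d\bar\epsilon\ln d$. Both asymptotic statements follow. ∎

## IX. Conclusions and Future Work

Finite memory does not always suffice to attain the feedback capacity of an input-constrained memoryless channel. For the $(d,\infty)$-RLL input-constrained BEC with $d\ge3$, a graph with $2d+1$ nodes determines the capacity for $\epsilon\ge\epsilon_d$. Immediately below $\epsilon_d$, and for $d=3$ at $\epsilon\le1/20$, the capacity is $C_\infty$ and no finite-state input attains it. At sufficiently low noise, no finite $Q$-graph is tight for any $d\ge3$.

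We have not determined the capacity outside the ranges of Theorem III.1 and the set where $\Gamma\ge0$. We conjecture that no finite-state input is optimal whenever $\Gamma(\epsilon)<0$. The difficulty is that several output patterns can then constrain the encoder at once, so the return map need not be one-dimensional.

## Appendix A

We prove Lemma IV.1. For $0<\nu<1$, let $V_\nu(\pi)$ be the supremum, over input processes with $S_0\sim\pi$, of
$$\sum_t\nu^{t-1}\bar\epsilon\,\mathbb Eh(p_t)=(1-\nu)\sum_n\nu^{n-1}\big[H(Y^n)-nh(\epsilon)\big].$$
Mixing input processes shows that $V_\nu$ is concave. Now fix the encoder's behaviour given $S_0$. Then $H(Y^n)-H(S_0)=H(Y^n|S_0)-H(S_0|Y^n)$ is convex in $\pi$. Taking suprema shows that $V_\nu-H$ is convex.

An encoder that owes fewer zeros can imitate one that owes more. So moving mass to a smaller state does not decrease $V_\nu$. Sending $d$ zeros first shows that $V_\nu(\mathbf e_0)-d\le V_\nu\le V_\nu(\mathbf e_0)$.

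If $\pi=(1-a)\sigma+a\sigma'$ for beliefs $\sigma,\sigma'$, concavity and convexity together give
$$|V_\nu(\pi)-V_\nu(\sigma)|\le a\,(d+\ln(d+1))+|H(\pi)-H(\sigma)|.$$
Two beliefs at total variation distance $a$ have such decompositions with a common $\sigma$. Hence the functions $V_\nu-V_\nu(\mathbf e_0)$ are equicontinuous. Along a sequence $\nu\to1$, they converge uniformly to a function $V$, and $(1-\nu)V_\nu(\mathbf e_0)$ converges to a number $\rho$.

In the limit, the discounted Bellman equation becomes
$$\rho+V(\pi)=\max_{0\le p\le\pi_0}\{\bar\epsilon h(p)+\mathbb EV(\text{next belief})\}.$$
Telescoping and (2) give $\rho=C$. Since $p=0$ is forced for $d$ steps from $\mathbf e_d$, we have $V(\mathbf e_d)=-dC$. This gives the stated equation.

The function $B(\pi,\cdot)$ is strictly concave, so $p^*$ is unique and continuous. The first $V$-term in $B$ is nonincreasing in $p$ by monotonicity. So is the second, because the homogeneous concave function $V$ is superadditive and $V(\mathbf e_0)=0$. Since $g_C$ decreases beyond $\tau(C)$, we get $p^*\le\tau(C)$. ∎

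## Appendix B

We verify (H1), (H2) and $C_\infty<C_1$ in the ranges of Theorem III.1.

The value $R_\infty(\boldsymbol\delta)$ is a weighted average of the values $R_1(\delta_n)$. So $C_\infty\le C_1$, with equality exactly when the constant sequence $\delta^*$ satisfies (5), that is, when $\Gamma\ge0$. In that case $\delta(f_0)=\delta^*$, and so $f_1\ge f_0$.

Conversely, suppose that $f_1\ge f_0$. Then $\alpha=\beta=0$ in (9) for $\delta(f_0)$, and $G_0'(f_0)=0$. Hence
$$\theta(\delta_i(f_0))=\epsilon^{d-i}\theta(\delta_d(f_0))\quad\text{for all }i. \tag{20}$$
Thus $\delta(f_0)$ maximizes $\sum_i\epsilon^ig(\delta_i)$ over probability vectors, with value $0$. This means that $C_\infty=C_1$. We conclude that $\Gamma<0$, $f_1<f_0$ and $C_\infty<C_1$ are equivalent.

### 1) Just below $\epsilon_d$

Here $\Gamma<0$ by Proposition III.1, so $f_1<f_0$. At $\epsilon_d$ itself, $\delta(f_0)=\delta^*$ and $f_1=f_0$. By continuity, as $\epsilon\uparrow\epsilon_d$, the vectors $\delta(f)$ with $f\in I$ converge uniformly to $\delta^*(\epsilon_d)$.

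This limit has $\delta_0^*<1/3$. Otherwise, with $c=\delta^*_{d-1}$, we would have $c>\delta_d^*\ge(1-c)/3$, so $c>1/4$. The entries would then sum to more than $\frac13+2c+\frac{1-c}3>1$. This proves (H1).

By (18), the limit satisfies (7) strictly except at $(i,k)=(d-1,0)$. That case holds for $(\delta_n)$ by construction. Finally,
$$G'(f_n)=\frac{\bar\epsilon}N\big(\theta(\delta_{n,0})-\epsilon\theta(\delta_{n,1})\big)$$
tends to zero uniformly in $n$ by (4), while $\theta(\delta_{n,d})$ has a positive limit. This proves (H2).

### 2) The case $d=3$, $\epsilon\le1/20$

The constant uniform sequence satisfies (5). So $h(\frac14)/(\frac34+\frac{20}{19})\le\rho\le\ln\lambda$, and $\tau=\tau(\rho)$ satisfies
$$0.2755<\tau<0.282.$$
Write $\delta(f)=(f,b,c,a)$. Since $G$ is concave and nondecreasing with $G(1)=0$, in (9) we have $\alpha\ge0$, $\beta\le0$ and $\alpha+\beta\ge0$.

*All entries are below $\tau$.* At $f_0$ we have $\theta(f_0)=\epsilon^2\zeta$. If $\zeta\le0$, all four entries would be at least $\tau>1/4$, which is impossible. So $\zeta>0$ there, and $f_0<\tau$.

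For any $f$, if $a\ge\tau$, then $\Psi(f)>f_0$. This forces $\alpha=\beta=0$, $\zeta\le0$ and $b,c\ge\tau$, so that $f<1/5$. Hence $a<\tau$ when $f=f_0$ or $f\ge1/5$. In those cases (9) also gives $\zeta>0$ and $b,c<\tau$. In particular,
$$f_1=1-\frac{f_0+b}{1-c}>1-\frac{2\tau}{1-\tau}>\frac15. \tag{21}$$

*The inequality $f_1<f_0$.* Otherwise (20) holds. Since $a>1-3\tau>0.154$, we have $\theta(a)<1$. As $|\theta'|\ge4$, (20) gives $f_0,b>0.274$ and $c>0.263$. Then the identity in (21) gives $f_1<0.26<f_0$, a contradiction.

So (H1) holds. By Lemma V.3, each $\delta_n=(f,b,c,a)$ has entries below $\tau$, with $f>1/5$ and $a<\tau(1-c)$.

*Condition (7).* For $k=1$, the right side is $1-\delta_{n,i}-\delta_{n,i-1}$. It therefore suffices that $\tau\le(1-\tau)(1-2\tau)$, which holds.

For $k=0$, the case $i=2$ holds by construction. The cases $i=0,1,3$ follow from
$$\begin{aligned}
b-(1-f)\tau&=(1-f)(1-\tau)-c-a\ \ge\ 2(1-\tau)^2-1>0,\\
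c-(1-b)\tau&\ge1-\frac{\tau+b}{1-\tau}-(1-b)\tau\ \ge\ \frac{1-3\tau-\tau(1-\tau)^2}{1-\tau}>0,\\
f-(1-a)\tau&\ge(1-\tau+\tau c)(1-\tau)-\tau-c\ \ge\ 1-3\tau-\tau(1-\tau)^2>0.
\end{aligned}$$

*The remaining inequality.* We have $\theta(a)\ge\ln(\tau/a)>c\ge\tau(1-\tau)>0.19$. On the other hand, $\zeta>0$ and (10) give $\epsilon G'(f)/\bar\epsilon\le\epsilon\,\theta(1/5)/N<0.06$. This proves (H2). ∎

## References

[1] V. A. Rameshwar and N. Kashyap, "Bounds on the feedback capacity of the $(d,\infty)$-RLL input-constrained binary erasure channel," arXiv:2101.08638, 2021.

[2] V. A. Rameshwar and N. Kashyap, "A feedback capacity-achieving coding scheme for the $(d,\infty)$-RLL input-constrained binary erasure channel," arXiv:2204.06780, 2022.

[3] O. Sabag, H. H. Permuter, and N. Kashyap, "The feedback capacity of the binary erasure channel with a no-consecutive-ones input constraint," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

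[4] O. Peled, O. Sabag, and H. H. Permuter, "Feedback capacity and coding for the $(0,k)$-RLL input-constrained BEC," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019.

[5] O. Sabag, H. H. Permuter, and H. D. Pfister, "A single-letter upper bound on the feedback capacity of unifilar finite-state channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

[6] O. Sabag, B. Huleihel, and H. H. Permuter, "Graph-based encoders and their performance for finite-state channels with feedback," arXiv:1907.08063, 2019.

[7] H. Permuter, P. Cuff, B. Van Roy, and T. Weissman, "Capacity of the trapdoor channel with feedback," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

[8] B. Huleihel, O. Sabag, Z. Aharoni, and H. H. Permuter, "The duality upper bound for finite-state channels with feedback," arXiv:2401.05102, 2024.

[9] A. Grigorescu, H. Boche, R. F. Schaefer, and H. V. Poor, "Capacity of finite state channels with feedback: Algorithmic and optimization theoretic properties," arXiv:2201.11639, 2022.

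[10] X. Cabré, E. Fontich, and R. de la Llave, "The parameterization method for invariant manifolds III: Overview and applications," *J. Differential Equations*, vol. 218, no. 2, 2005.

[11] L. M. Benveniste and J. A. Scheinkman, "On the differentiability of the value function in dynamic models of economics," *Econometrica*, vol. 47, no. 3, 1979.
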